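# Sharp Iteration Bounds for Sequential Minimal Optimization in One-Class Support Vector Machines With Privileged Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-class Support Vector Machine with privileged information (OC-SVM+) detects anomalies with the help of features that are known only during training. Lange et al. [1] designed a Sequential Minimal Optimization (SMO) algorithm for this model and proved that it stops for every tolerance $\tau>0$, without bounding the number of iterations. We determine how this number depends on $\tau$.

For $l$ examples and any choice of violating pairs, it is $O(l^3\tau^{-2+4^{-l}})$, with a constant that involves no condition number. The optimal exponent in such a bound is $2-2^{-\Theta(l)}$. On a fixed data set the number is $O(1/\tau)$, and the algorithm of [1] attains this order on four examples with one of its admissible caches. For caches that retain all coefficients not at a bound, the two orders drop to $1/\tau$ and $\log(1/\tau)$, and both are attained. The upper bounds allow singular kernels and degenerate solutions, and they also hold for the classical SVM.

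## I. Introduction

### A. Privileged information

In Learning Using Privileged Information (Vapnik and Vashist [2]), a training example $x_k$ comes with a second description $x_k^*$ that will be missing at test time. Burnaev and Smolyakov [3] used this description to model the slack variables of a one-class SVM. The dual of their model, OC-SVM+, has two coefficients per example and two equality constraints.

### B. Support Vector Machines

SVM duals are commonly solved by SMO (Platt [4]). An iteration selects two coefficients that violate the optimality conditions by more than $\tau$ and minimizes the objective over them. To save work, the pair is first sought in a cache, so it can be much less violating than the worst pair overall.

Theorem 1 of Lange et al. [1] states that their cached algorithm for OC-SVM+ terminates. Its proof follows the one for the classical SVM by Keerthi and Gilbert [5] and Takahashi and Nishi [6]. These proofs need only that each selected pair is violating. They argue by contradiction and give no iteration bound.

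### C. Paper contribution and structure

We replace finite termination by the following worst-case orders as $\tau\to0$.

| Selection of pairs | Fixed data set | Uniformly over bounded data of size $l$ |
|---|---|---|
| Any $\tau$-violating pair, hence any cache | $\Theta(1/\tau)$ | $\tau^{-2+2^{-\Theta(l)}}$ |
| Caches retaining all coefficients not at a bound | $\Theta(\log(1/\tau))$ | $\Theta(1/\tau)$ |

The first row has the full generality of [1], [5], [6] and is the main result. Its uniform exponent is strictly below 2 for every $l$, but approaches 2 exponentially fast. The second row covers all four typical cache combinations listed in [1].

Section II reviews earlier work, and Section III states the optimization problem. Section IV gives the upper bounds (Theorem 1), and Section V gives the lower bounds (Theorem 2). Sections VI and VII contain the discussion and conclusion. The proofs are in the Appendix.

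## II. Related work

### A. SMO in SVM models

Lin [7] and Chen et al. [8] proved asymptotic linear convergence for maximally or nearly maximally violating pairs, assuming a positive definite kernel matrix and a nondegenerate solution. Hush et al. [9] and List and Simon [10] obtained polynomial bounds for rate certifying pairs. List and Simon [11] showed that suitably implemented approximate steepest descent reaches accuracy $\varepsilon$ in $O(1/\varepsilon)$ iterations, and in $O(\log(1/\varepsilon))$ for strictly convex objectives.

Rates are also known for random pairs (She and Schmidt [12]), for greedy rules that account for the bounds (Ramesh et al. [13]), and for almost cyclic pairs [14]. Gladin and Ibodova [15] treat cyclic descent without the equality constraint.

Each of these analyses relies on a rule that regularly attends to all coefficients. They do not cover arbitrary violating pairs, or a cache that is left only once it is $\tau$-optimal. Bordes et al. [16] allow general selection but impose a second threshold on the step size.

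One obstacle is that a step stopped by a bound can be arbitrarily short; see [13] and Lacoste-Julien and Jaggi [17]. Our auxiliary Lemma 3 handles such steps by making the gradient-ordering idea of [5], [6] quantitative. Lemma 4 uses the finiteness of the set of face minima, as in active-set methods (Wolfe [18]).

### B. Products of projections

An SMO step that is not stopped by a bound is an orthogonal projection in feature space. Güntürk and Thao [19] proved that projections onto finitely many subspaces of a Euclidean space, taken in any order, trace a path of bounded length. Bauschke and Tung [20] extended this to polyhedral cones. Vladimirov et al. [21] related bounded length to the existence of a decreasing norm. Lemma 2 below belongs to this circle of results and is not claimed as new.

The constants in those results depend on the angles between the subspaces. Kirchheim et al. [22] obtained angle-free estimates for the distance between iterates. Here we need an angle-free estimate for the length of the path, which Lemma 1 supplies. Nested slow alternating projections, used in Theorem 2(a), also occur in the divergence examples of Kopecká and Paszkiewicz [23].

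## III. One-class SVM models

### A. One-class SVM with privileged information

Let $K$ and $K^*$ be positive semidefinite kernels with feature maps $\phi$ and $\phi^*$. Let $0<\nu<1$ and $\gamma>0$. After multiplication by $1/2$, the dual problem of [1] is

$$
\begin{gathered}
\min_{\alpha,\delta}\ \frac1{2\nu l}\Big\|\sum_{k=1}^l\alpha_k\phi(x_k)\Big\|^2+\frac1{2\gamma}\Big\|\sum_{k=1}^l(\alpha_k-\delta_k)\phi^*(x_k^*)\Big\|^2,\\
\sum_k\alpha_k=\sum_k\delta_k=\nu l,\qquad \alpha_k\ge0,\qquad 0\le\delta_k\le1.
\end{gathered}\tag{1}
$$

### B. General formulation

Partition $\{1,\dots,n\}$, $n\ge2$, into blocks $B$, each with a mass $m_B>0$ and a bound $u_B\in(0,\infty]$. Given points $p_1,\dots,p_n$ in a Euclidean space and $c\in\mathbb R^n$, consider

$$
\begin{gathered}
\min_{z\in P}F(z)=\tfrac12\|w\|^2+\langle c,z\rangle,\qquad w=\sum_i z_ip_i,\\
P=\Big\{z:\ \sum_{i\in B}z_i=m_B,\ \ 0\le z_i\le u_B\ \text{ for all }B\text{ and }i\in B\Big\}\ne\emptyset.
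\end{gathered}\tag{2}
$$

The gradient has entries $g_i=\langle w,p_i\rangle+c_i$. Problem (1) is the case $n=2l$, $z=(\alpha,\delta)$, $c=0$, with two blocks and

$$
p_k=\Big(\frac{\phi(x_k)}{\sqrt{\nu l}},\frac{\phi^*(x_k^*)}{\sqrt\gamma}\Big),\qquad p_{l+k}=\Big(0,-\frac{\phi^*(x_k^*)}{\sqrt\gamma}\Big).
$$

We work in the span of these points. In the notation of [1], $g_k=f_k+f_k^*$ and $g_{l+k}=-f_k^*$. The classical SVM dual with bound $u$ also has the form (2): put $z_i=\alpha_i$ for positive labels and $z_i=u-\alpha_i$ for negative labels.

Let $z^0\in P$ be the starting point and $D=\sum_Bm_B$. Let $R$ be the largest distance $\|p_i-p_j\|$ within a block. Fix $H>0$ such that

$$
H\ge R^2D,\qquad HD\ge F(z^0)-\min_PF.\tag{3}
$$

Suppose both kernels in (1) have diagonal values at most 1. Then $D=2\nu l$, $R^2\le4/(\nu l)+4/\gamma$ and $0\le F\le\nu l/2+2(\nu l)^2/\gamma$ on $P$. So we may take

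$$H=8(1+\nu l/\gamma).\tag{4}$$

## IV. SMO algorithm for OC-SVM+

### A. Violating pairs and optimization descents

A *pair* $(i,j)$ consists of two indices from one block. It is *$\tau$-violating* if $z_i>0$, $z_j<u_B$, and its violation $v=g_i-g_j$ exceeds $\tau$. An SMO step moves the mass

$$t=\min\Big\{\frac{v}{\|p_i-p_j\|^2},\ z_i,\ u_B-z_j\Big\}$$

from $z_i$ to $z_j$, with $v/0=\infty$. The step is *clipped* if $t=z_i$ or $t=u_B-z_j$. In every case,

$$F(z)-F(z^{\rm new})=vt-\tfrac12t^2\|p_i-p_j\|^2\ge\tfrac12vt.\tag{5}$$

For (1), these are exactly the $\alpha$-steps and $\delta$-steps of [1].

A *$\tau$-run* is any sequence of steps on $\tau$-violating pairs. Its *length* $T$ is the sum of the masses moved.

### B. Shrinking and caching

The algorithm of [1] has two caches $C\subseteq C^*$ of examples. Each is a user-chosen union of the six classes determined by whether $\alpha_k$ is zero or positive and whether $\delta_k$ is $0$, $1$, or in between. An iteration uses the first of the following searches that yields a $\tau$-violating pair:

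1. the most violating among the $\alpha$-pairs in $C$ and the $\delta$-pairs in $C^*$;
2. the most violating $\alpha$-pair in $C^*$;
3. the most violating pair overall.

It stops if all three fail. Thus it generates a $\tau$-run for every choice of caches.

Call a coefficient *free* if $0<z_i<u_B$. Let $s(z)$ be the largest value of $g_i-g_j$ over pairs of free coefficients, with $s(z)=0$ if there are no such pairs. For $0<\beta\le1$, a run is *$\beta$-dominant* if every selected pair has $v\ge\beta s(z)$.

Suppose that

$$\alpha_k>0\ \Rightarrow\ k\in C,\qquad 0<\delta_k<1\ \Rightarrow\ k\in C^*.\tag{6}$$

Then the algorithm is 1-dominant. Indeed, search 1 sees every free pair, and the other searches are reached only when $s(z)\le\tau$. The four combinations listed in [1], namely $(\mathit{NB},\mathit{NB})$, $(\mathit{NZ},\mathit{NZ})$, $(\mathit{NB},\mathit{ALL})$ and $(\mathit{ALL},\mathit{ALL})$, satisfy (6), because each of these sets contains $\mathit{NB}=\{k:\alpha_k>0\text{ or }0<\delta_k<1\}$.

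### C. Infinite-time convergence

Dividing $z$ by $D$ and $F$ by $HD$ turns $\tau$-runs into $(\tau/H)$-runs. The resulting problem has $D=1$, $R\le1$ and $F(z^0)-\min_PF\le1$. We call it *normalized*.

View a finite run as a continuous path on $[0,T]$ that moves mass at unit speed. While the pair $(i,j)$ is in use, $F$ decreases at the rate $g_i-g_j$, which we call the *slope*. During a step with violation $v$, the slope stays in $[0,v]$.

**Lemma 1.** *Let the problem be normalized, let $0<\sigma<1$, and suppose that*
$$\rho:=\big(n\,\sigma^{2^{1-n}}\big)^{2/3}\le\tfrac18.$$
*The time interval of any finite $0$-run can be cut into at most $1+\sigma^{-2}$ pieces, and on each piece the pairs can be divided into inner and outer ones, so that:*

*(a) at the beginning of a piece, every inner pair has $|g_i-g_j|\le\rho$;*

*(b) within a piece, outer pairs are in use for total time at most 1, and the slope exceeds $\sigma$ whenever they are in use;*

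*(c) the decrease of $F$ along inner pairs, summed over all pieces, is at most $18\rho$.*

By (b) and (c), steps with small violations account for only a small part of the decrease of $F$. This holds however they are interleaved with other steps, and however ill-conditioned the kernels are.

**Lemma 2.** *Let $\mathcal A$ be a finite set of nonzero vectors in a Euclidean space, and let $\Pi_a$ be the orthogonal projection onto $a^\perp$. There is a seminorm $V$ such that*
$$V(x')\le V(x)-\|x'-x\|$$
*whenever $x'=(1-\lambda)x+\lambda\Pi_ax$ with $a\in\mathcal A$ and $0\le\lambda\le1$.*

The two lemmas extend Proposition 2 of [1] to zero tolerance.

**Proposition 1.** *For every problem (2), the lengths of all $0$-runs are bounded by one constant. In particular, every infinite $0$-run converges to a point of $P$.*

### D. Finite-time convergence

**Theorem 1.** *Let $0<\tau\le H$. The number $N$ of steps in any $\tau$-run for problem (2) satisfies*

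*(a) $N\le250\,n^3\,(H/\tau)^{2-2^{-n}}$;*

*(b) $N\le A/\tau$.*

*If the run is $\beta$-dominant, then also*

*(c) $N\le30\,\beta^{-2}\,3^nn^2\,H/\tau$;*

*(d) $N\le A\,\beta^{-2}\big(1+\log(H/\tau)\big)$.*

*The constant $A$ depends only on the problem and on $H$.*

In particular, the algorithm of [1] stops within $2000\,l^3(H/\tau)^{2-4^{-l}}$ iterations for every cache, with $H$ given by (4) for kernels bounded by 1. Under (6), it stops within $O(\log(1/\tau))$ iterations on every fixed data set.

The proof uses two more lemmas. The first converts length into a number of steps. Put $M=2n^2+1$.

**Lemma 3.** *Suppose that $N'$ consecutive steps have violations above $\sigma>0$, have total length $T'$, and decrease $F$ by $E$. Then*
$$N'\le M\Big(1+\frac{R^2T'}{\sigma}\Big)\le M\Big(1+\frac{2R^2E}{\sigma^2}\Big).$$

This already gives $N\le7n^2(H/\tau)^2$, which is numerically smaller than (a) unless $\tau$ is very small. The role of (a) is to locate the true exponent.

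Let $\mathcal M$ be the set of minimal values of $F$ on the nonempty faces of $P$, including $P$ itself. Then $|\mathcal M|\le3^n$. For $z\in P$ define
$$m(z)=\max\{m\in\mathcal M:m\le F(z)\},\qquad \eta(z)=F(z)-m(z).$$

**Lemma 4.** *There is $\mu>0$, depending only on the problem, such that for all $z\in P$,*
$$\eta(z)\le D\,s(z),\qquad \mu\,\eta(z)\le s(z)^2.$$

So a dominant run can select a small violation only when $F$ is just above one of finitely many values.

## V. Worst-case examples

All examples are instances of (1). They start from $\alpha=\delta\in\{0,1\}^l$, a possible outcome of the initialization in [1]. In parts (b)–(d), ties in $\operatorname{argmax}$ and $\operatorname{argmin}$ are resolved by the smallest index.

**Theorem 2.**

*(a) Let $l\ge5$ and $d=\lfloor(l-2)/3\rfloor$. For arbitrarily small $\tau$ there is a data set of size $l$, with $H=18l$, that admits a $\tau$-run of at least $4^{-l}\tau^{-2+2^{1-d}}$ steps.*

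*(b) On one data set of size 4, the algorithm of [1] with $C=C^*=\{k:\delta_k>0\}$ makes at least $12/\tau$ steps for every $\tau\le1/4$.*

*(c) For every $\tau\le1/4$ there is a data set of size 3, with $H=16$, on which that algorithm makes at least $1/\tau$ steps for all caches satisfying (6).*

*(d) On one data set of size 4, that algorithm makes at least $2\log_2(2/\tau)$ steps for every $\tau\le1/4$ and all caches satisfying (6).*

Each part corresponds to the same part of Theorem 1. Let $e(l)$ be the infimum of the exponents $e$ for which all $\tau$-runs on $l$ examples, with $\tau\le H$, have $O_l((H/\tau)^e)$ steps. The two parts (a) give

$$2-2^{\,1-\lfloor(l-2)/3\rfloor}\ \le\ e(l)\ \le\ 2-2^{-2l}.$$

Example (a) nests $d$ zigzags, each of which drives the next one back and forth. In example (b), a fixed amount of mass travels to an uncached coefficient through an intermediate coefficient that holds only $\Theta(\tau)$ at a time.

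## VI. Discussion and future work

Lange et al. [1] name the interplay of shrinking and tolerance as a topic for further study. Theorems 1(d) and 2(b) show that the cache can change the number of iterations from logarithmic to linear in $1/\tau$. Condition (6) excludes the slow behavior. We do not claim that it is necessary.

Several questions remain open. We locate $-\log_2(2-e(l))$ only between about $l/3$ and $2l$. The run in Theorem 2(a) uses a specially chosen sequence of pairs, and we do not know whether some cache rule reproduces it. We have also not determined the best dependence on $n$, in particular whether the factor $3^n$ in Theorem 1(c) can be made polynomial. On the other hand, the dependence of $A$ on the data cannot be removed, by Theorem 2(a) and (c).

## VII. Conclusion

Finite termination of SMO has a quantitative form under the same hypotheses. For arbitrary violating pairs, the worst-case order is $1/\tau$ on fixed data and $\tau^{-2+2^{-\Theta(l)}}$ uniformly over bounded data. Keeping all free coefficients in the caches lowers these orders to $\log(1/\tau)$ and $1/\tau$.

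## Appendix. Proofs

### Proof of Lemma 1

Define
$$s_q=\frac n{\rho^2}\,\sigma^{2^{1-q}}\quad(0\le q\le n),\qquad h_q=\frac n\rho\,\sigma^{2^{-q}}\quad(0\le q<n).$$
The numbers $s_q$ increase with $q$, and
$$ns_q=h_q^2,\qquad s_{q+1}=h_q/\rho,\qquad \sigma\le h_q\le\sqrt\rho.\tag{7}$$

*Construction of a piece.* Suppose a piece begins at time $t_0$, where the gradient is $g^0$. Sort the entries of $g^0$ within each block. There are at most $n-1$ gaps between consecutive entries, so one of the $n$ intervals $(s_q,s_{q+1}]$ contains no gap. Fix this $q$ and write $h=h_q$.

Cut the sorted lists into clusters at the gaps larger than $s_q$. By (7), entries in one cluster differ by at most $h^2$. Entries in different clusters of a block differ by more than $h/\rho$.

Call a pair inner if it lies in one cluster, and outer otherwise. Since $h^2\le\rho$, part (a) holds. End the piece when outer pairs have been in use for total time $h$, possibly in the middle of a step, and call it *complete*. If the run ends earlier, end the piece there.

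*Motion within a piece.* Put $y(t)=w(t)-w(t_0)$, and let $Y$ be the maximum of $\|y\|$ on the piece. While $(i,j)$ is in use,
$$\frac d{dt}\,\frac12\|y\|^2=\langle y,p_j-p_i\rangle=(g_i^0-g_j^0)-(g_i-g_j).\tag{8}$$

Let $\xi(t)$ be the displacement of $z$ along inner pairs since $t_0$, and let $E_{\rm in}(t)$ be the corresponding decrease of $F$. Integrate (8), using its last expression for inner pairs and the bound $\langle y,p_j-p_i\rangle\le Y$ for outer pairs. This gives
$$\tfrac12\|y(t)\|^2+E_{\rm in}(t)\le-\langle g^0,\xi(t)\rangle+hY.$$

The $\ell_1$-diameter of $P$ is at most 2, and the outer displacement has $\ell_1$-norm at most $2h$. Hence $\|\xi\|_1\le4$. The entries of $\xi$ sum to zero on each cluster. Subtracting from $g^0$ the midpoint of its range on each cluster therefore gives $|\langle g^0,\xi\rangle|\le(h^2/2)\|\xi\|_1\le2h^2$. Thus
$$\tfrac12\|y(t)\|^2+E_{\rm in}(t)\le2h^2+hY.$$
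Since $E_{\rm in}\ge0$, we get $Y^2/2\le2h^2+hY$. Consequently,
$$Y\le4h,\qquad E_{\rm in}\le6h^2.\tag{9}$$

*Summation.* By (9), every outer pair satisfies, throughout the piece,
$$|g_i-g_j|>\frac h\rho-4h\ge\frac h{2\rho}.$$
The slope is nonnegative, so it exceeds $h/(2\rho)>\sigma$ whenever an outer pair is in use. This proves (b).

A complete piece therefore decreases $F$ by at least $h^2/(2\rho)\ge\sigma^2$. The total decrease is at most 1, so there are at most $\sigma^{-2}$ complete pieces.

By (9), the inner decrease on a complete piece is at most $12\rho$ times the total decrease on that piece. On a final incomplete piece it is at most $6h^2\le6\rho$. Summing proves (c). ∎

### Proof of Lemma 2

We use an induction in the manner of [19]. We claim that a sequence $x_{k+1}=\Pi_{a_k}x_k$, $0\le k<N$, whose vectors $a_k\in\mathcal A$ span a space of dimension at most $r$, satisfies
$$\sum_k\|x_{k+1}-x_k\|\le A_r\big(\|x_0\|^2-\|x_N\|^2\big)^{1/2},\tag{10}$$
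where $A_r$ depends only on $\mathcal A$ and $r$. The case $r=0$ is trivial.

Suppose the span $L$ has dimension $r\ge1$. The component of $x_0$ orthogonal to $L$ affects neither side of (10), so assume $x_0\in L$. Cut the sequence successively into shortest segments whose vectors span $L$, followed by a remainder whose vectors do not.

Apply the induction hypothesis to a segment without its last projection, and Pythagoras' theorem to that projection. A segment from $x$ to $x'$ then has length
$$\ell\le(A_{r-1}+1)\big(\|x\|^2-\|x'\|^2\big)^{1/2}.$$
The same bound holds for the remainder.

Every vector $a$ used in a segment is orthogonal to one of its iterates, so $|\langle x,a\rangle|\le\ell\|a\|$. These vectors span $L$, and $\mathcal A$ has finitely many subsets. Hence $\|x\|\le A'\ell$ with $A'$ depending only on $\mathcal A$. Combining the two bounds gives $\|x'\|\le q\|x\|$ for a fixed $q<1$.

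The total length is therefore at most $(A_{r-1}+1)\|x_0\|/(1-q)$. There is at least one segment, so $\|x_0\|^2-\|x_N\|^2\ge(1-q^2)\|x_0\|^2$. This proves (10).

Let $V(x)$ be the supremum of the lengths of all finite projection sequences starting at $x$. It is finite by (10). It is a supremum of seminorms, hence a seminorm. By definition, $V(\Pi_ax)\le V(x)-\|x-\Pi_ax\|$. Convexity now gives
$$V(x')\le(1-\lambda)V(x)+\lambda V(\Pi_ax)\le V(x)-\|x'-x\|.\qquad∎$$

### Proof of Proposition 1

Normalize the problem with an $H$ that is valid for all starting points. For a set $I$ of pairs, consider the following linear system in $w$:
$$\langle w,p_i-p_j\rangle+c_i-c_j=0,\qquad(i,j)\in I.$$
If it is solvable, fix a solution $w_I$. If it is not, its residual vectors form an affine subspace at positive distance from zero. There are finitely many sets $I$. So there is $\rho_0>0$ such that the system is solvable whenever some $w$ makes all residuals at most $\rho_0$ in absolute value.

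Fix $\sigma$ so small that $\rho\le\min\{\rho_0,1/8\}$, and apply Lemma 1 to a finite $0$-run. Let $V$ be the seminorm of Lemma 2 for the nonzero differences $p_i-p_j$. Choose $r>0$ and $A'$ such that these differences have norm at least $r$ and $V\le A'\|\cdot\|$.

On a given piece, let $I$ be the set of inner pairs. By Lemma 1(a), $w_I$ exists. Put $x=w-w_I$, so that $g_i-g_j=\langle x,p_i-p_j\rangle$ for inner pairs. In particular, an inner pair with $p_i=p_j$ is never violating.

Moving along an inner pair for time $t$ replaces $x$ by $x-t(p_i-p_j)$. Since the slope stays nonnegative, the new point lies between $x$ and $\Pi_{p_i-p_j}x$. Hence $V(x)$ falls by at least $rt$. Outer pairs raise $V(x)$ by at most $A'$ in total, by Lemma 1(b). The piece therefore lasts at most
$$1+\frac{A'}r\Big(1+\max_{z\in P}\|w(z)-w_I\|\Big).$$

There are finitely many $I$ and at most $1+\sigma^{-2}$ pieces, so the length is bounded independently of the run. Applying this to the initial parts of an infinite run shows that its iterates form a Cauchy sequence in $P$. ∎

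### Proof of Lemma 3

Consider consecutive steps with violations above $\sigma$ and total length $T''$, where $R^2T''\le\sigma$. We show that there are at most $2n^2$ of them.

All are clipped, because an unclipped step has $R^2t\ge v>\sigma$. During these steps, $g_i-g_j$ changes by at most $R^2T''\le\sigma$ for every pair. Hence each selected pair already had $g_i>g_j$ before the first step. Give the indices distinct ranks $r_i\in\{1,\dots,n\}$ in increasing order of that initial gradient. Every step then moves mass from a higher rank to a lower one.

Assign to coefficient $i$ the weight $0$ if $z_i=0$, the weight $r_i+n$ if it is free, and the weight $2r_i$ if $z_i=u_B$. The total weight is an integer in $[0,2n^2]$. Consider a clipped step on $(i,j)$.

- If at least one of the two coefficients is not free, the step exchanges the values $z_i$ and $z_j$. The total weight falls by $r_i-r_j$ or by $2(r_i-r_j)$.
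- If both are free, then $i$ is emptied, or $j$ is filled, or both. Emptying $i$ lowers the weight by $r_i+n$. Filling $j$ lowers it by $n-r_j\ge1$.

So every step lowers the total weight, and there are at most $2n^2$ steps.

It follows that any $M$ consecutive steps with violations above $\sigma$ have $R^2T''>\sigma$. Thus $\lfloor N'/M\rfloor\le R^2T'/\sigma$, which gives the first inequality. The second follows from $T'\le2E/\sigma$, a consequence of (5). ∎

### Proof of Lemma 4

Let $L$ be the space of vectors that are supported on the free coefficients of $z$ and sum to zero on each block. Then $(z+L)\cap P$ is a face of $P$. Let $\bar z$ minimize $F$ on it. By convexity, and by centering the free entries of $g$ in each block,
$$\eta(z)\le F(z)-F(\bar z)\le\langle g,z-\bar z\rangle\le\tfrac12s(z)\|z-\bar z\|_1\le D\,s(z).$$

The orthogonal projection $g_L$ of $g$ onto $L$ is obtained by subtracting from the free entries their mean in each block and setting the other entries to zero. Hence $\|g_L\|^2\le n\,s(z)^2$.

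Suppose $g_L$ vanishes somewhere on $z+L$. Diagonalizing the quadratic on this affine space gives
$$\eta(z)\le F(z)-\min_{z+L}F\le\frac{\|g_L\|^2}{2\lambda},$$
where $\lambda$ is the least positive eigenvalue of the Hessian on $L$. If there is no such eigenvalue, $F$ is constant on $z+L$ and $\eta(z)=0$.

Otherwise $g_L$ is an affine map without a zero on $z+L$, so $\|g_L\|$ is bounded away from zero there. Since $\eta$ is bounded on $P$, it is again at most a constant times $\|g_L\|^2$.

Only finitely many affine spaces $z+L$ occur, so one $\mu$ serves for all of them. ∎

### Proof of Theorem 1

It suffices to treat finite runs. Note that $M\le9n^2/4$.

**(a)** Normalize the problem, so that $\tau\le1$, and put $\epsilon=2^{-n}\le1/4$. Let $E(\sigma)$ be the total decrease of $F$ in the steps with violation at most $\sigma$. We claim that
$$E(\sigma)\le18\,n\,\sigma^\epsilon\qquad\text{for all }\sigma>0.\tag{11}$$

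For $\sigma\ge1$ this follows from $E(\sigma)\le1$. For $\sigma<1$, the number $\rho$ of Lemma 1 satisfies $\rho\le n\sigma^\epsilon$. If $\rho>1/8$, then $E(\sigma)\le1<18\rho$. If $\rho\le1/8$, the steps in question have slope at most $\sigma$ throughout. By Lemma 1(b), their pairs are inner in every piece in which these steps are in progress. Lemma 1(c) then gives (11).

Group the steps by the intervals $(2^q\tau,2^{q+1}\tau]$ containing their violations. By (5) and (11),
$$T\le\sum_{q\ge0}\frac{2E(2^{q+1}\tau)}{2^q\tau}\le36\,n\,\tau^{\epsilon-1}\frac{2^\epsilon}{1-2^{\epsilon-1}}\le108\,n\,\tau^{\epsilon-1}.$$
Lemma 3 yields $N\le M(1+108n\tau^{\epsilon-2})\le250n^3\tau^{\epsilon-2}$. Undoing the normalization replaces $\tau$ by $\tau/H$.

**(b)** Lemma 3 gives $N\le M(H+R^2T)/\tau$, and $T$ is bounded by Proposition 1.

**(c)** Group the steps by the value of $m(z)$ at their starting point, and by which of the following ranges contains $\eta(z)$:
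$$[0,D\tau],\qquad(2^qD\tau,\,2^{q+1}D\tau],\quad q\ge0.$$
Since $F$ decreases, each group consists of consecutive steps. Without its last step, a group decreases $F$ by at most the upper end of its range. By (3), $\eta\le HD$ along the run. So with $x=H/\tau\ge1$, at most $2+\log_2x\le2x$ ranges occur.

In the first range the violations exceed $\tau$, and Lemma 3 bounds the size of the group by $1+M(1+2x)$. In range $q$, dominance and Lemma 4 give $v>\beta2^q\tau$, and the bound is $1+M(1+4\cdot2^{-q}x/\beta^2)$. Summing,
$$N\le3^n\big(2x(1+M)+2Mx+8Mx/\beta^2\big)\le30\,\beta^{-2}3^nn^2x.$$

**(d)** Group the steps in the same way, with the ranges $[0,\tau^2]$ and $(4^q\tau^2,4^{q+1}\tau^2]$. There are $O(1+\log(H/\tau))$ of them.

A group in the first range has at most $1+M(1+2R^2)$ steps. In range $q$, dominance and Lemma 4 give $v>\beta\sqrt\mu\,2^q\tau$. By Lemma 3, such a group has at most $1+M\big(1+8R^2/(\beta^2\mu)\big)$ steps. Neither bound depends on $q$ or $\tau$. Summing over the ranges and over $\mathcal M$ proves (d). ∎

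### Proof of Theorem 2

In all parts $K^*$ is constant. The second term of (1) then vanishes on the feasible set, no $\delta$-pair is ever violating, and $\delta$ stays fixed. We specify Euclidean points $p_1,\dots,p_l$ and use the linear kernel with $x_k=\sqrt{\nu l}\,p_k$. Thus $w=\sum_k\alpha_kp_k$ and $g_k=\langle w,p_k\rangle$.

**(a)** *The data.* Let $b_0,\dots,b_d$ be orthonormal, and write $w_j=\langle w,b_j\rangle$. Take $\theta\in\{1/2,1/4,1/8,\dots\}$ and put $\theta_j=\theta^{2^{j-1}}$. Let $\mathcal A$ consist of the $3d$ vectors
$$b_j,\qquad b_j+\theta_jb_{j-1},\qquad b_j-\theta_jb_{j-1}\qquad(1\le j\le d).$$

The data consist of a point $o$ and the points $o+a$, $a\in\mathcal A$, all with $\alpha=1$, and of $l-3d-1\ge1$ unused copies of $o$ with $\alpha=0$. Thus $\nu l=3d+1$. Choose $o$ so that initially $w=2^{-d}\theta\,b_0$. Then $R\le3$, $D\le2l$ and $F(z^0)\le1/2$, so $H=18l$ satisfies (3).

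To *project along* $a$ means to change the coefficient of $o+a$ by $-\langle w,a\rangle/\|a\|^2$, and that of $o$ by the opposite amount. This replaces $w$ by $\Pi_aw$. If $\langle w,a\rangle\ne0$ and the coefficients stay positive, it is an unclipped SMO step with violation $|\langle w,a\rangle|$. We verify positivity at the end.

*The run.* Let $N_j=1/(4\theta_j^2)$, a positive integer. Let the procedure $S_{d+1}$ do nothing. For $j\le d$, define $S_j$ as follows:

1. For $i=1,\dots,N_j$, project along $b_j+(-1)^i\theta_jb_{j-1}$ and then call $S_{j+1}$.
2. Project along $b_j$.

Suppose $S_j$ starts with input $w_{j-1}=y\ne0$ and with $w_j=\dots=w_d=0$. We prove the following by downward induction on $j$.

- (i) Its net effect on $w$ is to multiply $w_{j-1}$ by a constant $\kappa_j\in[1/2,1]$.
- (ii) All its violations are at least $2^{-(d-j+2)}\theta_j\cdots\theta_d\,|y|$.
- (iii) At every moment, the change it has made to the coefficients of the points $o+a$ has $\ell_1$-norm at most $B_j|y|$, where $B_j=(2^{d-j+1}-1)/\theta_j$.

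For $j=d+1$ these hold with $\kappa_{d+1}=1$ and $B_{d+1}=0$.

Let $j\le d$. Put $y_0=y$, and let $y_i$ be the value of $w_{j-1}$ after the $i$th projection of the loop. Just after that projection, $w_j=(-1)^{i+1}\theta_jy_i$. The following call multiplies $w_j$ by $\kappa_{j+1}$. Hence projection number $i+1$ has
$$\langle w,a\rangle=(-1)^{i+1}\chi_i\theta_jy_i,\qquad y_{i+1}=\Big(1-\frac{\chi_i\theta_j^2}{1+\theta_j^2}\Big)y_i,$$
where $\chi_0=1$ and $\chi_i=1+\kappa_{j+1}\le2$ for $i\ge1$.

So $y_i/y$ decreases and stays at least $1-2\theta_j^2N_j=1/2$. The final projection restores $w_j=0$. This proves (i).

The violations in the loop lie in $[\theta_j|y|/2,\ 2\theta_j|y|]$. The final one lies in $[\theta_j|y|/4,\ \theta_j|y|]$. Every call of $S_{j+1}$ has an input of modulus at least $\theta_j|y|/2$. Together with the induction hypothesis, this proves (ii).

The projections made directly by $S_j$ change the coefficients by at most $(2N_j+1)\theta_j|y|\le|y|/\theta_j$. By linearity, a completed call of $S_{j+1}$ changes them by its input times a fixed vector of $\ell_1$-norm at most $B_{j+1}$. The inputs $(-1)^{i+1}\theta_jy_i$ alternate in sign and decrease in modulus, so every partial sum of them has modulus at most $\theta_j|y|$.

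Thus all completed calls together contribute at most $\theta_jB_{j+1}|y|$, and the call in progress contributes at most the same. Since $\theta_{j+1}=\theta_j^2$, we have $1/\theta_j+2\theta_jB_{j+1}=B_j$. This proves (iii).

*Counting.* Run $S_1$ with $y=2^{-d}\theta$. Since $B_1y<1$, all $3d+1$ coefficients stay positive, including that of $o$. By (ii), every violation is at least $2^{-2d-1}\theta^{2^d}$. So this is a $\tau$-run for $\tau=4^{-d-1}\theta^{2^d}$. Its number of steps is at least
$$\prod_{j=1}^dN_j=4^{-d}\theta^{-2(2^d-1)}=4^{-d}\big(4^{d+1}\tau\big)^{-2+2^{1-d}}\ge4^{-3d-2}\,\tau^{-2+2^{1-d}}.$$
Finally, $3d+2\le l$.

**(b)** Take $\nu=3/4$, $\alpha=\delta=(1,1,1,0)$ and
$$p_1=(4,1,1),\quad p_2=(-2,1,1),\quad p_3=(2,-1,1),\quad p_4=(-2,1,0).$$
Both caches always equal $\{1,2,3\}$. Let $Z(r,x)$ denote the state
$$\alpha=\Big(\frac r3,\ \frac32+\frac r6-x,\ \frac{3-r}2,\ x\Big).$$
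In this state,
$$w=(0,r,3-x),\qquad g=(r,r,-r,r)+(3-x)(1,1,1,0).$$
Initially $g=(20,-4,10,-7)$. The first step uses $(1,2)$, moves $24/36$, and reaches $Z(1,0)$.

*First phase.* At $Z(r,0)$ with $2r>\tau$, the cache supplies the pair $(1,3)$, which moves $2r/8=r/4$. Then $w=(-r/2,r/2,3)$, and $(g_1,g_2,g_3)$ equals $\frac{3r}2(-1,1,-1)$ plus a common constant. The cache next supplies $(2,1)$, which moves $3r/36$ and reaches $Z(r/2,0)$. So $r$ is halved every two steps until $\tau/4<r\le\tau/2$.

*Second phase.* Fix this $r$, which is at most $1/8$, and consider $Z(r,x)$ with $0\le x\le1$. The largest cached violation is $2r\le\tau$, so the full search is made. It selects $(1,4)$, with violation $3-x\ge2$. Since $\|p_1-p_4\|^2=37$ and $r/3<2/37$, the step is clipped and moves $r/3$.

Now the first two coordinates of $w$ are $(-2r,r)$. Thus $(g_1,g_2,g_3)$ equals $(-7r,5r,-5r)$ plus a common constant. The cache supplies $(2,1)$, with violation $12r>\tau$. This step moves $12r/36=r/3<\alpha_2$ and reaches $Z(r,x+r/3)$.

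This cycle of two steps is repeated at least $3/r\ge6/\tau$ times.

**(c)** Take $\nu=2/3$, $\alpha=\delta=(1,0,1)$ and
$$p_1=(-1,1),\qquad p_2=(0,1-\tau),\qquad p_3=(1,1).$$
Here $R=2$, $D=4$ and $F(z^0)=2$, so $H=16$ satisfies (3).

Consider $\alpha=(1-x/2,\ x,\ 1-x/2)$ with $0\le x\le1$. Then $w=(0,y)$ with $y=2-\tau x\ge7/4$, and $g=(y,\ y-\tau y,\ y)$. The algorithm selects $(1,2)$, with violation $\tau y>\tau$. It moves
$$t=\frac{\tau y}{1+\tau^2}<2\tau\le\alpha_1.$$
All three coefficients are now positive, hence cached, and $g_1=g_2=g_3-2t$ with $2t>\tau$. The next step uses $(3,1)$ and moves $t/2$. The state has the same form as before, with $x+t$ in place of $x$. At least $1/(2\tau)$ such cycles occur before $x$ exceeds 1.

**(d)** Use the data of (b), with $p_4$ replaced by $(0,0,2)$. Along the initial step and the first phase of (b), the coefficients $\alpha_1,\alpha_2,\alpha_3$ are positive, so they are cached by (6). Also $\alpha_4=0$ and $g_4=6>\min\{g_1,g_2,g_3\}$, so example 4 is never selected. The algorithm therefore performs that phase, which has at least $2\log_2(2/\tau)$ steps. ∎
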